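# An $\mathcal O(1/k^2)$ proximal augmented Lagrangian method for convex problems with $\ell_1$-bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linearized augmented Lagrangian methods need only matrix-vector products and proximal steps, but without strong convexity their guaranteed rate is $\mathcal O(1/k)$. This paper attains $\mathcal O(1/k^2)$, without strong convexity or a rank condition, when the primal-dual solution is measured in the $\ell_1$ norm and the constraint violation in the maximum norm. Let $A\in\mathbb R^{n\times m}$ be the constraint matrix, $L$ the Lipschitz constant of the gradient of the smooth term, and $R_x,R_\lambda$ given $\ell_1$ bounds on a solution and its multiplier. After $\mathcal O(k)$ iterations, the Lagrangian residual and the objective gap are $\mathcal O((LR_x^2+\|A\|R_xR_\lambda)/k^2)$. If the nonsmooth term is separable, a randomized implementation spends, in expectation, $\mathcal O(1)$ products and $\mathcal O(m+n+k^{2+c})$ scalar operations per iteration, for any fixed $c>0$. The term containing $\|A\|$ is optimal up to a constant, even for randomized algorithms. A second method, for which only products are counted, replaces $\|A\|$ by the largest Euclidean column norm at the price of a squared logarithm.

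**Keywords:** Augmented Lagrangian method, Accelerated convergence rate, Matrix-vector complexity, Signal reconstruction

**Mathematics Subject Classification (2010):** 65Y20, 90C25

## 1 Introduction

Let $A\in\mathbb R^{n\times m}$ be nonzero and let $b\in\mathbb R^n$. We study the problem

$$\min_{x\in\mathbb R^m}\ \theta(x):=f(x)+p(x)\qquad\text{s.t. } Ax=b, \tag{1.1}$$

where $f$ is proper, lower semicontinuous and convex, and $p$ is convex with an $L$-Lipschitz gradient. We assume that $\mathcal L(x,\lambda)=\theta(x)+\langle\lambda,Ax-b\rangle$ has a saddle point $w^*=(x^*,\lambda^*)$. The matrix is accessed only through multiplications, as is usual for fast transforms.

We call $f$ *separable* if $f(x)=\sum_i f_i(x_i)$. This case includes basis pursuit, $\ell_1$-$\ell_2$ reconstruction, and linear and convex quadratic programs in standard form.

### 1.1 Mathematical notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|w\|_{\mathcal D}^2=w^\top\mathcal Dw$. The conjugate exponent of $r$ is $r^*$, the coordinate vectors are $e_i$, and $\|A\|_{\rm col}=\max_j\|Ae_j\|$. We write $w=(x,\lambda)$, $u=(u^x,u^\lambda)$, $\mathbf{prox}_{\psi}=(\mathbf I+\partial\psi)^{-1}$ and

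$$\varphi(w)=f(x)+\langle b,\lambda\rangle,\qquad M=\begin{bmatrix}\mathbf 0&A^\top\\-A&\mathbf 0\end{bmatrix}.$$

A *product* is one multiplication by $A$ or $A^\top$. An *operation* is an elementary step of exact real arithmetic, a uniform random draw, or one evaluation of a scalar map $\mathbf{prox}_{\gamma f_i}$.

### 1.2 Related work

Accelerated versions of the augmented Lagrangian method (ALM) reach $\mathcal O(1/k^2)$ when the penalty $\|Ax-b\|^2$ is kept in the subproblem; see, for example, [8, 20]. That subproblem can be as hard as (1.1). With explicit steps, the known rates are $\mathcal O(1/k)$ for convex objectives and about $\mathcal O(1/k^2)$ for strongly convex ones [16, 20].

Bai, Chen, Dai and Liu [2] aim at explicit steps and an $\mathcal O(1/k^2)$ rate for merely convex $f$. They combine Nesterov weights $t_k$, a relaxation step and nonincreasing proximal matrices $\mathcal D_k$. Their proof requires

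$$(t_k^2-t_{k-1}^2)\mathcal D_k\preceq\mu_ft_{k-1}\mathbf I,$$

where $\mu_f$ is the strong convexity modulus. If $A$ has a nontrivial kernel, their $\mathcal D_k$ has a positive eigenvalue. For $\mu_f=0$ the condition then forces $t_k$ to be constant, and the bound $\mathcal O(1/t_k^2)$ does not decay. Contrary to [2, Remark 3.1], the condition cannot simply be dropped. Ouyang and Xu [14] show that dimension-free bounds in Euclidean norms cannot improve on $1/k$; see also Theorem 3.4 below.

Recent work shows that $\ell_1$ geometry permits better oracle rates.

- Ouyang [13] obtains $\mathcal O(1/k^3)$ for convex quadratics on the $\ell_1$ ball, assuming that the subproblems are solved exactly. General smooth functions are treated in [11, 12].
- Loginov et al. [11] obtain $1/k^2$, up to logarithms, for monotone variational inequalities on the $\ell_1$ ball with a Euclidean Lipschitz constant. They also prove a matching deterministic lower bound. Each iteration approximates a Steiner point by many linear programs in the full dimension. They ask whether the logarithms are necessary, whether the running time can be made competitive, and whether the exponent two is optimal for randomized methods.
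- Karmarkar, O'Carroll and Sidford [9] solve matrix games with bounded entries, and the hard-margin classification problem, with $\widetilde{\mathcal O}(\epsilon^{-2/3})$ products. For classification, [10] uses randomization to reduce the additional computation.

This leaves the following question. *Can (1.1) be solved at a dimension-free rate $\mathcal O(1/k^2)$, without strong convexity, by iterations whose cost depends on the dimensions in the same way as that of a linearized ALM?*

### 1.3 Methodology and contribution

Fix an integer $K\ge1$, a number $\delta\in(0,\frac14]$, exponents $q,r\in[1,2]$ and scales $R_x,R_\lambda>0$. The main case is $q=r=1$. Define

$$\varepsilon_K=\frac{LR_x^2}{K^2}+\frac{\|A\|R_xR_\lambda}{K^{1/q+1/r}},\qquad h_i=\begin{cases}R_xK^{-1/q},&i\le m,\\ R_\lambda K^{-1/r},&i>m,\end{cases}\qquad \rho_i=\frac{8K\varepsilon_K}{h_i^2}. \tag{1.2}$$

Any upper bound may be used in place of $\|A\|$. Each primal or dual coordinate has an integer level $\ell_i$. When its magnitude reaches $2^{\ell_i}h_i$, its level rises and its proximal weight falls.

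---

**Algorithm 1.1** *Multilevel proximal ALM for solving (1.1).*

Initialization: $u_1=w_1=\mathbf 0$, $T_1=0$, and $\ell_i=0$ for all $i$.

**for** $k=1,2,\dots$, while $T_k<K^2$, **do**

1. Set $t_k=\frac12(1+\sqrt{1+4T_k})$, $\ \kappa_i=2^{(1+\delta)\ell_i}$ and $\mathcal D_k=\operatorname{diag}(\rho_i/\kappa_i)+2L\operatorname{diag}(\mathbf I_m,\mathbf 0)$.
2. Set $\bar x_k=\frac1{t_k}u_k^x+(1-\frac1{t_k})x_k$.
3. Find $\tilde w_k$ and $v_k\in\partial\varphi(\tilde w_k)+M\tilde w_k+(\nabla p(\bar x_k),\mathbf 0)$ such that
$$\big\|t_kv_k+\mathcal D_k(\tilde w_k-u_k)\big\|_{\mathcal D_k^{-1}}\le\tfrac12\|\tilde w_k-u_k\|_{\mathcal D_k}. \tag{1.3}$$
4. Relaxation step: take the largest $\alpha_k\in[0,1]$ for which $u_{k+1}=u_k-\alpha_kt_k\mathcal D_k^{-1}v_k$ satisfies $|u_{k+1,i}|\le2^{\ell_i}h_i$ for all $i$.
5. Set $T_{k+1}=T_k+\alpha_kt_k$ and $w_{k+1}=(T_kw_k+\alpha_kt_k\tilde w_k)/T_{k+1}$.
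6. Raise $\ell_i$ by one for every $i$ with $|u_{k+1,i}|=2^{\ell_i}h_i$.

**end**

Output: the last iterate $w_k$, denoted by $\hat w=(\hat x,\hat\lambda)$.

---

After step 6, all the bounds in step 4 hold strictly, so $\alpha_k>0$ for every $k$. Write $\mathcal D_k^x,\mathcal D_k^\lambda$ for the diagonal blocks of $\mathcal D_k$. The left side of (1.3) vanishes for the proximal ALM step

$$\begin{aligned}\tilde x_k&=\arg\min_x\Big\{f(x)+\langle\nabla p(\bar x_k)+A^\top u_k^\lambda,x\rangle+\frac{t_k}2\|Ax-b\|^2_{(\mathcal D_k^\lambda)^{-1}}+\frac1{2t_k}\|x-u_k^x\|^2_{\mathcal D_k^x}\Big\},\\ \tilde\lambda_k&=u_k^\lambda+t_k(\mathcal D_k^\lambda)^{-1}(A\tilde x_k-b).\end{aligned}$$

We will not need to solve this subproblem exactly. The contributions are as follows.

- **Acceleration without strong convexity.** Fix $\delta$ and suppose that $\|x^*\|_q\le R_x$ and $\|\lambda^*\|_r\le R_\lambda$. After $\mathcal O(K)$ iterations, the Lagrangian residual, the objective gap and $R_\lambda\|A\hat x-b\|_{r^*}$ are $\mathcal O(\varepsilon_K)$ (Theorem 3.1). The bound contains no logarithm and no dimension.
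- **Work linear in the dimensions.** For separable $f$, the same run takes $\mathcal O(K)$ products and $\mathcal O(K(m+n)+K^{3+10\delta})$ operations in expectation, including all subproblems (Theorem 3.2). To our knowledge, this is the first method with exponent two whose work per product is $\mathcal O(m+n)$ plus a dimension-free term.
- **Column norms.** If only products are counted and $q=r=1$, a second method replaces $\|A\|$ by $\|A\|_{\rm col}$, up to a squared logarithm (Theorem 3.3). The latter norm can be smaller by a factor $\sqrt m$. In particular, matrix games whose columns have bounded Euclidean norm need only $\widetilde{\mathcal O}(\epsilon^{-1/2})$ products.
- **Optimality.** For all $q,r\in[1,2]$, the second term of $\varepsilon_K$ is optimal among dimension-free bounds, even for randomized algorithms and linear objectives (Theorem 3.4).

Several ingredients come from earlier work. Criterion (1.3) is that of Solodov and Svaiter [15], and the smooth term is handled as in [7]. Ouyang [13] shortens a step when a coordinate reaches a threshold, reads the corresponding column, and charges it to a potential. We extend his single-threshold argument for convex quadratics to saddle problems and to a hierarchy of thresholds. The hierarchy keeps the subproblems well enough conditioned to be solved by sampling.

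## 2 Technical preliminaries

For a proper, lower semicontinuous convex function $\phi$ and $w\in\operatorname{dom}\phi$, put

$$\mathcal G_\phi(w';w)=\phi(w')-\phi(w)+\langle Mw,w'\rangle.$$

This function is convex in $w'$. Since $M$ is skew-symmetric,

$$\mathcal G_\phi(w';w)\le\langle v,w'-w\rangle\qquad\text{for all }v\in\partial\phi(w')+Mw'. \tag{2.1}$$

The gap function of (1.1) is

$$\mathcal G(w';w):=\mathcal L(x',\lambda)-\mathcal L(x,\lambda')=\mathcal G_\varphi(w';w)+p(x')-p(x),$$

and $\mathcal G(\cdot\,;w^*)\ge0$.

We use two standard facts [3]. Proximal maps are firmly nonexpansive. If $F$ is monotone, continuous and defined everywhere, then $\partial\phi+F$ has a zero whenever $F$ is strongly monotone or $\operatorname{dom}\phi$ is bounded.

**Lemma 2.1** *Suppose that $\|\lambda^*\|_r\le R$ and that $\mathcal G(\hat w;(x^*,\lambda))\le\epsilon$ whenever $\|\lambda\|_r\le2R$. Then*

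$$\max\big\{\mathcal L(\hat x,\lambda^*)-\mathcal L(x^*,\lambda^*),\ |\theta(\hat x)-\theta(x^*)|,\ R\|A\hat x-b\|_{r^*}\big\}\le\epsilon.$$

Proof. We have $\mathcal G(\hat w;(x^*,\lambda))=\theta(\hat x)-\theta(x^*)+\langle\lambda,A\hat x-b\rangle$. Maximizing over $\|\lambda-\lambda^*\|_r\le R$ gives

$$[\mathcal L(\hat x,\lambda^*)-\mathcal L(x^*,\lambda^*)]+R\|A\hat x-b\|_{r^*}\le\epsilon.$$

Both terms are nonnegative. By Hölder's inequality, their sum is at least $|\theta(\hat x)-\theta(x^*)|$. ■

## 3 Main results

We first prove one inequality that controls both the error and the number of level changes. We then bound the cost of step 3, treat column norms, and prove the lower bound.

### 3.1 Energy sequence and its property

Let $\ell_{k,i}$ be the level of coordinate $i$ at the start of iteration $k$. Define

$$N_k=\sum_i\sum_{0\le j<\ell_{k,i}}2^{(1-\delta)j},\qquad s(w)=\max\Big\{1,\frac{\|x\|_q}{R_x},\frac{\|\lambda\|_r}{R_\lambda}\Big\}.$$

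The number of level changes before iteration $k$ is at most $N_k$. For $w\in\operatorname{dom}\varphi$, the energy is

$$\mathbf E_k(w)=T_k\,\mathcal G(w_k;w)+K\varepsilon_KN_k.$$

Terms multiplied by $T_1=0$ are read as zero. For $k\ge2$ we have $w_k\in\operatorname{dom}\varphi$.

**Lemma 3.1** *For every $w\in\operatorname{dom}\varphi$,*

$$T_{k+1}\mathcal G(w_{k+1};w)-T_k\mathcal G(w_k;w)\le\tfrac12\|u_k-w\|_{\mathcal D_k}^2-\tfrac12\|u_{k+1}-w\|_{\mathcal D_k}^2. \tag{3.1}$$

Proof. We omit the index $k$ from $t,T,\alpha,u,v,\bar x,\tilde w$ and $\mathcal D$. Note that $t^2=T+t$. Put $w'=(Tw_k+t\tilde w)/t^2$, so that $x'-\bar x=(\tilde x-u^x)/t$. The descent lemma at $\bar x$ and the convexity of $p$ give

$$t^2p(x')\le Tp(x_k)+t\big[p(x)+\langle\nabla p(\bar x),\tilde x-x\rangle\big]+\tfrac L2\|\tilde x-u^x\|^2.$$

Together with the convexity of $\mathcal G_\varphi$ and (2.1), this yields

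$$t^2\mathcal G(w';w)\le T\mathcal G(w_k;w)+t\langle v,\tilde w-w\rangle+\tfrac L2\|\tilde x-u^x\|^2.$$

Step 5 can be written as $T_{k+1}=(1-\alpha)T+\alpha t^2$ and $T_{k+1}w_{k+1}=(1-\alpha)Tw_k+\alpha t^2w'$. By convexity again, the left side of (3.1) is at most

$$\alpha\big[t\langle v,\tilde w-w\rangle+\tfrac L2\|\tilde x-u^x\|^2\big]. \tag{3.2}$$

Squaring (1.3) shows that

$$t\langle v,\tilde w-u\rangle\le-\tfrac{t^2}2\|v\|^2_{\mathcal D^{-1}}-\tfrac38\|\tilde w-u\|_{\mathcal D}^2.$$

Since $\mathcal D^x\succeq2L\mathbf I$ and $\alpha^2\le\alpha$, expression (3.2) is at most

$$\alpha t\langle v,u-w\rangle-\tfrac{\alpha^2t^2}2\|v\|^2_{\mathcal D^{-1}}.$$

By step 4, this equals the right side of (3.1). ■

When (3.1) is summed, the terms produced by the decrease of $\mathcal D_k$ are usually discarded, as in [2]. We keep them, because they pay for the level changes.

**Lemma 3.2** *For every $w\in\operatorname{dom}\varphi$ and every generated iterate,*

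$$\mathbf E_k(w)\le\frac{33}{\delta}\,s(w)^2K^2\varepsilon_K. \tag{3.3}$$

Proof. Let $\omega=2^{-1-\delta}$ and $\pi_j=(1-\omega)\omega^j$. Then

$$\sum_{j\ge\ell}\pi_j=2^{-(1+\delta)\ell},\qquad \sum_{j\ge0}\pi_j2^j\le\frac1{1-2^{-\delta}}\le\frac2\delta,\qquad \pi_j4^j\ge\tfrac12\,2^{(1-\delta)j}. \tag{3.4}$$

Fix a coordinate $i$, and let $a$ be the $i$-th entry of $w$. For each $j\ge0$, we define a stopped copy of this coordinate of $u$. Put $z_k^{(j)}=u_{k,i}$ while $\ell_{k,i}\le j$. Afterwards, let $z_k^{(j)}$ keep the value $\pm2^jh_i$ at which the level rose from $j$ to $j+1$. Step 4 guarantees that $|z_k^{(j)}|\le2^jh_i$.

During iteration $k$, the copies with $j\ge\ell_{k,i}$ move from $u_{k,i}$ to $u_{k+1,i}$, and the others stay fixed. Hence

$$2^{-(1+\delta)\ell_{k,i}}\big[(u_{k,i}-a)^2-(u_{k+1,i}-a)^2\big]=\sum_{j\ge0}\pi_j\big[(z_k^{(j)}-a)^2-(z_{k+1}^{(j)}-a)^2\big].$$

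Now sum (3.1) over the first $k-1$ iterations. The constant part of $\mathcal D_k$ contributes at most $L\|x\|^2\le s(w)^2K^2\varepsilon_K$. The variable part telescopes, and coordinate $i$ contributes

$$\rho_i\sum_j\pi_j\Big(z_k^{(j)}a-\tfrac14(z_k^{(j)})^2\Big)-\frac{\rho_i}4\sum_j\pi_j(z_k^{(j)})^2. \tag{3.5}$$

For $i\le m$, relations (3.4) and (1.2) bound the first term by

$$\rho_i\min\Big\{a^2,\frac2\delta h_i|a|\Big\}\le\frac{16}\delta K\varepsilon_K\Big|\frac a{h_i}\Big|^q.$$

These bounds sum to $\frac{16}\delta K^2\varepsilon_K(\|x\|_q/R_x)^q\le\frac{16}\delta s(w)^2K^2\varepsilon_K$. The dual coordinates obey the same estimate, with $r$ in place of $q$.

In the second term of (3.5), keep only the indices $j<\ell_{k,i}$, for which $|z_k^{(j)}|=2^jh_i$. By (3.4), that term is at most $-K\varepsilon_K\sum_{j<\ell_{k,i}}2^{(1-\delta)j}$. Summing over $i$ proves (3.3). ■

### 3.2 Convergence analysis

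Put $s_*=s(w^*)$. Thus $s_*=1$ when $\|x^*\|_q\le R_x$ and $\|\lambda^*\|_r\le R_\lambda$.

**Theorem 3.1** *However step 3 is carried out, Algorithm 1.1 stops after at most $34s_*^2K/\delta$ iterations, and $N_k\le33s_*^2K/\delta$ throughout. Its output satisfies*

$$\max\big\{\mathcal L(\hat x,\lambda^*)-\mathcal L(x^*,\lambda^*),\ |\theta(\hat x)-\theta(x^*)|,\ R_\lambda\|A\hat x-b\|_{r^*}\big\}\le\frac{132s_*^2}{\delta}\Big(\frac{LR_x^2}{K^2}+\frac{\|A\|R_xR_\lambda}{K^{1/q+1/r}}\Big).$$

Proof. Taking $w=w^*$ in (3.3) gives the bound on $N_k$. An iteration with $\alpha_k<1$ raises at least one level, so there are at most $33s_*^2K/\delta$ such iterations. If $\alpha_k=1$, then $\sqrt{T_{k+1}}=t_k\ge\sqrt{T_k}+\frac12$. This can happen at most $2K$ times, which proves the iteration bound.

At termination $T_k\ge K^2$, so (3.3) gives $\mathcal G(\hat w;w)\le33s(w)^2\varepsilon_K/\delta$. Apply Lemma 2.1 with $R=s_*R_\lambda$. The points $w=(x^*,\lambda)$ used there satisfy $s(w)\le2s_*$. ■

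**Remark 3.1** The number $s_*$ does not depend on $K$. For $q=r=1$, any positive scales $R_x,R_\lambda$ therefore give an error $\mathcal O(1/K^2)$ in $\mathcal O(K)$ iterations. A poor guess affects only the constants. Running the method with $K=1,2,4,\dots$ removes the need to fix a horizon.

### 3.3 Cost of the subproblem

Let $H=\{i:\ell_i\ge1\}$, and let $J$ be its complement. When $i$ enters $H$, we compute $Me_i$ with one product and store it.

**Theorem 3.2** *Algorithm 1.1 uses one gradient of $p$ per iteration and admits the following implementations.*

*(i) For any $f$ in (1.1), a deterministic implementation uses $\mathcal O(s_*^2K/\delta)$ products, if auxiliary problems with known data are solved exactly.*

*(ii) For separable $f$, a randomized implementation stops almost surely, and its output always satisfies Theorem 3.1. In expectation it uses $\mathcal O(s_*^2K/\delta^2)$ products and*

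$$\mathcal O\big(K(m+n)+K^{3+10\delta}\big)$$

*further operations. It stores $\mathcal O(K(m+n))$ numbers. The last two constants depend only on $s_*$ and $\delta$.*

We begin by rescaling step 3. Omit the index $k$ and put

$$y=\mathcal D^{1/2}(\tilde w-u),\qquad B=t\mathcal D^{-1/2}M\mathcal D^{-1/2},$$

$$\psi(y)=t\varphi(u+\mathcal D^{-1/2}y)+t\big\langle Mu+(\nabla p(\bar x),\mathbf 0),\mathcal D^{-1/2}y\big\rangle.$$

With $v=t^{-1}\mathcal D^{1/2}(\xi+By)$, step 3 amounts to finding $y$ and $\xi\in\partial\psi(y)$ such that

$$\|\xi+By+y\|\le\tfrac12\|y\|. \tag{3.6}$$

We have $t\le\sqrt T+1\le2K$ and $\sqrt{\rho_1\rho_{m+1}}\ge8K\|A\|$. Therefore

$$B=\Sigma\hat M\Sigma,\qquad \hat M=\frac{tM}{\sqrt{\rho_1\rho_{m+1}}},\qquad\|\hat M\|\le\tfrac14, \tag{3.7}$$

where $\Sigma$ is diagonal and $\Sigma_{ii}^2=\rho_i/\mathcal D_{ii}\le\kappa_i$. In particular, $\|B_{JJ}\|\le\frac14$. Every entry of $B$ outside this block is available from the stored columns.

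Assume now that $f$ is separable, so that $\psi$ is separable too. If $H$ is empty, then $y=\mathbf{prox}_\psi(\mathbf 0)$ and $\xi=-y$ satisfy (3.6). Otherwise, let $\tau=\sum_{i\in H}\kappa_i\ge2$. By (3.7),

$$\|B_{HH}\|\le\tau/4,\qquad\|B_{JH}\|\le\sqrt\tau/4.$$

We eliminate the coordinates in $J$ by defining, for $\eta\in\mathbb R^H$,

$$Y(\eta)=\big(\eta,\ \mathbf{prox}_{\psi_J}(-B_{JH}\eta)\big),\qquad F(\eta)=\eta+(BY(\eta))_H.$$

If $\Delta=Y(\eta)-Y(\eta')$, then

$$F(\eta)-F(\eta')=\Delta_H+B_{HH}\Delta_H+B_{HJ}\Delta_J. \tag{3.8}$$

Firm nonexpansiveness gives $\|\Delta_J\|^2\le\langle\Delta_J,-B_{JH}\Delta_H\rangle=\langle B_{HJ}\Delta_J,\Delta_H\rangle$. Since $B_{HH}$ is skew-symmetric, it follows that

$$\|\Delta\|^2\le\tau\|\eta-\eta'\|^2,\quad\|F(\eta)-F(\eta')\|\le\tau\|\eta-\eta'\|,\quad\langle F(\eta)-F(\eta'),\eta-\eta'\rangle\ge\|\Delta\|^2. \tag{3.9}$$

Thus $\partial\psi_H+F$ has a unique zero $\eta^\circ$. Put $y^\circ=Y(\eta^\circ)$ and $V(\eta)=\|Y(\eta)-y^\circ\|^2$. Note that $\|\eta-\eta^\circ\|^2\le V(\eta)$.

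**Lemma 3.3** *From any $\eta$, one can compute $y$ and $\xi\in\partial\psi(y)$, and test (3.6), with $\mathcal O(1)$ products and $\mathcal O(m+n)$ operations. The test succeeds if $V(\eta)\le\|y^\circ\|^2/(900\tau^2)$.*

Proof. Let $\eta'=\mathbf{prox}_{\psi_H/\tau}(\eta-F(\eta)/\tau)$, and set

$$y=Y(\eta'),\qquad\xi_H=\tau(\eta-\eta')-F(\eta),\qquad\xi_J=-B_{JH}\eta'-y_J.$$

Then $\xi\in\partial\psi(y)$. The $J$-part of $\xi+By+y$ is $B_{JJ}y_J$, whose norm is at most $\|y\|/4$. The $H$-part is $\xi_H+F(\eta')$, whose norm is at most $2\tau\|\eta-\eta'\|$.

The map $\eta\mapsto\eta'$ is $2$-Lipschitz and fixes $\eta^\circ$. Under the hypothesis, $\|\eta-\eta^\circ\|\le\|y^\circ\|/(30\tau)$. Hence the $H$-part has norm at most $6\tau\|\eta-\eta^\circ\|\le\|y^\circ\|/5$. Moreover, $\|y-y^\circ\|\le2\sqrt\tau\|\eta-\eta^\circ\|\le\|y^\circ\|/15$, so $\|y^\circ\|/5\le\|y\|/4$. ■

An exact evaluation of $F$ involves all $m+n$ coordinates. The next lemma replaces it by an estimate whose cost does not depend on the dimensions.

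**Lemma 3.4** *Fix $\eta_0$. After a preparation with $\mathcal O(1)$ products and $\mathcal O(m+n)$ operations, one can draw for any $\eta$, in $\mathcal O(\tau)$ operations, a random vector $G$ with*

$$\mathbb EG=F(\eta),\qquad\mathbb E\|G-F(\eta)\|^2\le\frac\tau{16}\|Y(\eta)-Y(\eta_0)\|^2.$$

*Maintaining the sampling weights costs $\mathcal O(m+n)$ operations per level change.*

Proof. Compute $Y(\eta_0)$ and $F(\eta_0)$, and use (3.8) with $\eta'=\eta_0$. We estimate its last two terms independently. Sampling tables can be built in linear time, after which each draw takes constant time [18].

To estimate $B_{HH}\Delta_H$, draw $(i,j)\in H^2$ with probability $\kappa_i\kappa_j/\tau^2$ and form the vector $\tau^2B_{ij}\Delta_je_i/(\kappa_i\kappa_j)$. It is unbiased. By (3.7), its second moment is at most

$$\tau^2\sum_{j\in H}\Delta_j^2\sum_i\hat M_{ij}^2\le\frac{\tau^2}{16}\|\Delta_H\|^2.$$

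The average of $\lceil\tau\rceil$ independent copies has variance at most $\tau\|\Delta_H\|^2/16$.

To estimate $B_{HJ}\Delta_J$, maintain the weights $c_j=\sum_{i\in H}\kappa_iM_{ji}^2$. A level change adds to them a multiple of the squared entries of one stored column. If $c_j=0$ for all $j\in J$, then $B_{HJ}=\mathbf 0$. Otherwise, draw $j\in J$ with probability $P_j$ proportional to $c_j$, and form $B_{Hj}\Delta_j/P_j$. Since $\sum_jc_j\le\tau\|A\|^2$, relation (3.7) gives

$$\|B_{Hj}\|^2\le\frac{c_j}{16\|A\|^2}\le\frac{\tau P_j}{16}.$$

This estimate is therefore unbiased, with second moment at most $\tau\|\Delta_J\|^2/16$. Computing the single number $\Delta_j$ requires one inner product of length $|H|\le\tau$ and one scalar proximal step. ■

We combine this estimate with Tseng's iteration [17]. Centering an estimate at a reference point is the usual variance reduction device for saddle problems [1, 5].

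**Lemma 3.5** *Given $\eta_0$ and $\epsilon\in(0,1]$, one can compute a random $\eta^+$ with $\mathbb EV(\eta^+)\le\epsilon V(\eta_0)$, using $\mathcal O(1)$ products and $\mathcal O(m+n+\tau^2/\epsilon^2)$ operations.*

Proof. Let $\gamma=\epsilon/(2\tau)$ and $Q=\lceil4\tau/\epsilon^2\rceil$. For $l=0,\dots,Q-1$, compute

$$\tilde\eta_l=\mathbf{prox}_{\gamma\psi_H}(\eta_l-\gamma G_l),\qquad\eta_{l+1}=\tilde\eta_l-\gamma(\tilde G_l-G_l).$$

Here $G_l$ and $\tilde G_l$ are fresh estimates of $F(\eta_l)$ and $F(\tilde\eta_l)$ from Lemma 3.4. Return $\eta^+=\tilde\eta_l$ for a uniformly chosen index $l$. The cost is as stated.

The vector $\xi_l=(\eta_l-\tilde\eta_l)/\gamma-G_l$ lies in $\partial\psi_H(\tilde\eta_l)$, and $\eta_{l+1}=\eta_l-\gamma(\xi_l+\tilde G_l)$. With $D_l=\|\eta_l-\tilde\eta_l\|$, expansion gives

$$\|\eta_{l+1}-\eta^\circ\|^2=\|\eta_l-\eta^\circ\|^2-2\gamma\langle\xi_l+\tilde G_l,\tilde\eta_l-\eta^\circ\rangle+\gamma^2\|\tilde G_l-G_l\|^2-D_l^2.$$

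By unbiasedness, the monotonicity of $\partial\psi_H$ and (3.9), the inner product has expectation at least $\mathbb EV(\tilde\eta_l)$. Furthermore,

$$\|Y(\tilde\eta_l)-Y(\eta_0)\|^2\le2V(\tilde\eta_l)+2V(\eta_0),\qquad\|Y(\eta_l)-Y(\eta_0)\|^2\le3\tau D_l^2+3V(\tilde\eta_l)+3V(\eta_0).$$

Split $\tilde G_l-G_l$ into $F(\tilde\eta_l)-F(\eta_l)$ and the two sampling errors. Then (3.9) and Lemma 3.4 yield

$$\mathbb E\|\tilde G_l-G_l\|^2\le4\tau^2\,\mathbb ED_l^2+\tau\,\mathbb EV(\tilde\eta_l)+\tau V(\eta_0).$$

Because $2\gamma\tau=\epsilon\le1$, we obtain

$$\mathbb E\|\eta_{l+1}-\eta^\circ\|^2\le\mathbb E\|\eta_l-\eta^\circ\|^2-\gamma\,\mathbb EV(\tilde\eta_l)+\tfrac{\gamma\epsilon}2V(\eta_0).$$

Summing over $l$ gives $\mathbb EV(\eta^+)\le\big(\frac1{\gamma Q}+\frac\epsilon2\big)V(\eta_0)\le\epsilon V(\eta_0)$. ■

**Proof of Theorem 3.2.** The stored columns cost at most $\max_kN_k$ products.

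(i) Let $B'$ be $B$ with its $JJ$ block set to zero. This matrix is known and skew-symmetric. Solve $\xi+B'y+y=\mathbf 0$ with $\xi\in\partial\psi(y)$. Since $\|B-B'\|\le\frac14$, condition (3.6) holds. Only $Mu$ and $By$ require new products.

(ii) Start from $\eta=\mathbf 0$. Alternate the test of Lemma 3.3 with the procedure of Lemma 3.5, using $\epsilon=\tau^{-\delta}/2$, until the test succeeds.

By (3.9), $V(\mathbf 0)\le\tau\|y^\circ\|^2$. If $y^\circ=\mathbf 0$, the first test succeeds. Otherwise, Markov's inequality bounds the probability that more than $j$ calls to Lemma 3.5 are needed by $900\tau^3\epsilon^j$. For $j\ge3/\delta$, this is at most $900\cdot2^{-j}$. The expected number of calls is therefore $\mathcal O(1/\delta)$, conditionally on all earlier iterations.

Each call costs $\mathcal O(1)$ products and $\mathcal O(m+n+\tau^{2+2\delta})$ operations. Finally,

$$\tau=\sum_{i\in H}2^{(1+\delta)\ell_i}\le\Big(\sum_{i\in H}2^{(1-\delta)\ell_i}\Big)^{\frac{1+\delta}{1-\delta}}\le(2N_k)^{1+3\delta},$$

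and $(1+3\delta)(2+2\delta)\le2+10\delta$. The claims follow from Theorem 3.1. ■

**Remark 3.2** Let $p=0$, let $f$ be separable, and suppose that $\|x^*\|_1\le R_x$ and $\|\lambda^*\|_1\le R_\lambda$. For a target accuracy $\epsilon$, put $\chi=\|A\|R_xR_\lambda/\epsilon\ge1$, and let one product cost $C_A\ge m+n$ operations. Over this class, the classical guarantee is $\mathcal O(C_A\chi)$ operations. Theorem 3.2 gives

$$\mathcal O\big(C_A\chi^{1/2}+\chi^{3/2+5\delta}\big).$$

This is of smaller order whenever $1\ll\chi^{1/2+5\delta}\ll C_A$. For small $\delta$, that covers nearly the whole range $\chi^{1/2}<m+n$. Beyond this range, the permitted products suffice to read the entire matrix. The comparison concerns access by products; for explicitly stored sparse matrices, coordinate methods [6] can be faster.

### 3.4 Acceleration under a bound on the column norms

We now let the primal weights start very small, and we learn a model of $A$ from the products. Measuring a model's progress in a weighted Frobenius norm is an idea from [9]. Here the weights only increase, and the energy bounds their total increase. This makes the cost of learning easy to sum. Only products are counted in this subsection.

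**Theorem 3.3** *Let $\beta\ge\|A\|_{\rm col}$ be given. Let $\phi$ be a known proper, lower semicontinuous convex function whose domain lies in $\{\|x\|_1\le R_x,\ \|\lambda\|_1\le R_\lambda\}$. For every integer $K\ge1$, a deterministic algorithm that solves auxiliary problems with known data exactly uses at most $5K$ products and returns $\hat w\in\operatorname{dom}\phi$ with*

$$\sup_{w\in\operatorname{dom}\phi}\mathcal G_\phi(\hat w;w)\le2^{17}\Lambda^2\,\frac{\beta R_xR_\lambda}{K^2},\qquad\Lambda=1+2\log(2mK^2).$$

Proof. Rescaling $x$, $\lambda$ and the gap leaves the ratio $\mathcal G_\phi/(\beta R_xR_\lambda)$ unchanged. We may thus assume that $\beta=1/15$ and $R_x=R_\lambda=K/(64\Lambda)$. It then suffices to make the gap at most $2$.

For positive weights $\kappa\in\mathbb R^{m+n}$, write $\|v\|_\kappa^2=\sum_i\kappa_iv_i^2$ for vectors and $\|E\|_\kappa^2=\sum_{j\le m}\kappa_j\|Ee_j\|^2$ for $n\times m$ matrices.

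*The algorithm.* Start with $u=\mathbf 0$ and the model $\tilde A=\mathbf 0$. Set $\kappa_i=1/m$ for $i\le m$ and $\kappa_i=1$ for $i>m$. Let $\tilde M$ be built from $\tilde A$ as $M$ is from $A$. Repeat the following steps $K$ times.

1. Compute $Mu$. Find $d$ such that
$$\mathbf 0\in\partial\phi(u+d)+Mu+\tilde Md+\sigma,$$
where $\sigma_i$ is the projection of $d_i/\kappa_i$ onto $[-1,1]$. Put $\tilde w=u+d$.
2. Compute $Md$, and set
$$\zeta=(M-\tilde M)d,\qquad v=\zeta-\sigma,\qquad\Gamma=\langle\sigma,d\rangle,\qquad\alpha=1/\max\{1,\Gamma,\|\zeta\|_\kappa\}.$$
3. Set $u_i^+=u_i-\alpha\kappa_iv_i/8$ and $\kappa_i^+=\max\{\kappa_i,|u_i^+|\}$. Read each row $i$ of $A$ for which $\kappa_{m+i}^+$ exceeds $2$ for the first time.
4. Let $\tilde A^+$ be the $\|\cdot\|_{\kappa^+}$-projection of $\tilde A$ onto the set of matrices that have column norms at most $\beta$ and reproduce all products made so far.

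The output is $\hat w=\sum_k\alpha_k\tilde w_k/\sum_k\alpha_k$. Step 1 is solvable because $\operatorname{dom}\phi$ is bounded. The set in step 4 is closed and convex, and it contains $A$.

*One step.* By construction, $v\in\partial\phi(\tilde w)+M\tilde w$. Skew-symmetry gives $\langle v,d\rangle=-\Gamma$. Write $d_i=\kappa_i\sigma_i+d_i'$. Then $\Gamma=\|\sigma\|_\kappa^2+\|d'\|_1$.

Let $I$ be the set of unread rows. Their weights are at most $2$, and $A-\tilde A$ vanishes on all other rows. The choice of $\alpha$ implies

$$\alpha\|\sigma\|_\kappa\le1,\qquad\alpha\|d'\|_1\le1,\qquad\alpha\|d_I^\lambda\|\le1+\sqrt2,\qquad\alpha\|v\|_\kappa\le2. \tag{3.10}$$

For a primal coordinate, $\alpha|\zeta_i|\le2\beta\alpha\|d_I^\lambda\|\le1$. For a dual coordinate, $\alpha|\zeta_i|\le1$ because $\kappa_i\ge1$. Hence $\alpha\|v\|_\infty\le2$.

Together with (3.10), this gives $|u_i^+-u_i|\le\frac14\min\{\kappa_i,\sqrt{\kappa_i}\}$. Since $|u_i|\le\kappa_i$, we obtain

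$$\kappa_i^+\le\tfrac54\kappa_i,\qquad\sqrt{\kappa_i^+}\le\sqrt{\kappa_i}+\tfrac18.$$

In particular, all weights remain in $[1/m,2K^2]$.

*The energy.* Fix $w\in\operatorname{dom}\phi$, and let $\Psi(u,\kappa)=\sum_i(u_i^2-2u_iw_i)/(2\kappa_i)$. By (2.1) and (3.10),

$$\alpha\,\mathcal G_\phi(\tilde w;w)+\alpha\Gamma\le\alpha\langle v,u-w\rangle\le8\big[\Psi(u,\kappa)-\Psi(u^+,\kappa)\big]+\tfrac14.$$

If $\kappa_i^+>\kappa_i$, then $|u_i^+|=\kappa_i^+$. The contribution of this coordinate to $\Psi(u^+,\kappa)-\Psi(u^+,\kappa^+)$ is therefore at least

$$\frac{(\kappa_i^+-2|w_i|)(\kappa_i^+-\kappa_i)}{2\kappa_i}\ge\frac{\kappa_i^+-\kappa_i}2-2|w_i|\log\frac{\kappa_i^+}{\kappa_i}.$$

Initially $\Psi=0$, and at the end $\Psi\ge-\|w\|_1$. Let $S$ be the total increase of all weights. Summing over the iterations gives

$$\sum_k\alpha_k\mathcal G_\phi(\tilde w_k;w)+\sum_k\alpha_k\Gamma_k+4S\le8\Lambda\|w\|_1+\frac K4\le\frac K2. \tag{3.11}$$

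Choose for $w$ a zero of $\partial\phi+M$, so that $\mathcal G_\phi(\cdot\,;w)\ge0$. Then $S\le K/8$, and at most $K/2$ iterations have $\alpha\Gamma=1$. At most $S$ rows are read, so the number of products is at most $4K+S\le5K$.

*Learning the matrix.* Let $E=\tilde A^+-\tilde A$. This matrix vanishes outside the rows in $I$, and its column norms are at most $2\beta$. Since $\tilde A^+$ reproduces the products of step 2, we have $\zeta=(E^\top d^\lambda,-Ed^x)$. The Cauchy–Schwarz inequality and (3.10) give

$$\alpha\|\zeta\|_\kappa\le\alpha\|E\|_\kappa\|d_I^\lambda\|+\sqrt2\,\alpha\big(\|E\|_\kappa\|\sigma\|_\kappa+2\beta\|d'\|_1\big)\le4\|E\|_\kappa+3\beta.$$

Thus $\alpha\|\zeta\|_\kappa=1$ forces $\|E\|_\kappa\ge1/5$. On the other hand, the projection inequality and $\kappa^+\ge\kappa$ imply

$$\|A-\tilde A^+\|_{\kappa^+}^2\le\|A-\tilde A\|_\kappa^2+4\beta^2\|\kappa^+-\kappa\|_1-\|E\|_\kappa^2.$$

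Initially $\|A-\tilde A\|_\kappa^2\le\beta^2$. The numbers $\|E\|_\kappa^2$ therefore sum to at most $\beta^2(1+4S)\le K/150$. Hence at most $K/6$ iterations have $\alpha\|\zeta\|_\kappa=1$.

At least $K/3$ iterations remain, and each of them has $\alpha=1$. Convexity and (3.11) now give $\mathcal G_\phi(\hat w;w)\le3/2$ for all $w\in\operatorname{dom}\phi$. ■

To apply the theorem to (1.1), restrict $\theta(x)+\langle b,\lambda\rangle$ to balls with $R_x\ge\|x^*\|_1$ and $R_\lambda\ge2\|\lambda^*\|_1$, and use Lemma 2.1. For a matrix game, let $\phi$ be the indicator of a product of simplices. The left side of the bound is then the duality gap, so $\widetilde{\mathcal O}(1+\sqrt{\beta/\epsilon})$ products give an $\epsilon$-equilibrium.

### 3.5 Optimality of the rate

Square Gaussian matrices were used for randomized lower bounds by Braverman et al. [4], and for matrix games with two-sided products by Wu and Fang [19]. We follow this approach and give a short proof of the statement needed here. The constant is very small, and we make no attempt to improve it.

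**Theorem 3.4** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$, $q,r\in[1,2]$ and $\beta,R_x,R_\lambda>0$. Consider any randomized algorithm that knows $f$ and $b$ and makes at most $k$ products. There is an instance of (1.1) with $m=n=2k$, $p=0$, linear $f$, $\|A\|\le\beta$, $\|x^*\|_q\le R_x$ and $\|\lambda^*\|_r\le R_\lambda$, on which the output satisfies*

$$R_\lambda\|A\hat x-b\|_{r^*}\ \ge\ |\theta(\hat x)-\theta(x^*)|\ \ge\ \frac{c\,\beta R_xR_\lambda}{k^{1/q+1/r}}$$

*with probability at least $c$.*

Proof. Let $A,a,b$ have independent standard normal entries, and put $f(x)=\langle a,x\rangle$. Then $x^*=A^{-1}b$ and $\lambda^*=-A^{-\top}a$. The identity $\theta(\hat x)-\theta(x^*)=-\langle\lambda^*,A\hat x-b\rangle$ gives the first inequality whenever $\|\lambda^*\|_r\le R_\lambda$. Define

$$Z=\theta(x^*)/\sqrt m,\qquad\hat Z=\theta(\hat x)/\sqrt m,\qquad X=\|A^{-1}\|_F/\sqrt m.$$

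*Unconditional estimates.* For a unit vector $v$, let $z$ be a unit normal to $A(v^\perp)$. Then $A^\top z=\langle Av,z\rangle v$, so

$$\|A^{-\top}v\|=1/|\langle Av,z\rangle|. \tag{3.12}$$

For fixed $v$, this inner product is standard normal. Conditioning on $a$ gives $\mathbb P(\|\lambda^*\|>t\sqrt m)\le1/t$. By symmetry, the same bound holds for $x^*$.

If $\sum_i\sigma_i^2=1$ and the $\gamma_i$ are independent standard normals, then

$$\mathbb E\exp\Big(-\frac1{2s^2}\sum_i\sigma_i^2\gamma_i^2\Big)=\prod_i(1+\sigma_i^2/s^2)^{-1/2}\le s.$$

By Markov's inequality, $\mathbb P(\|\lambda^*\|\le sX\sqrt m\mid A)\le2s$. Taking $s=1/4$ shows that $\mathbb P(X>t)\le8/t$, and hence $\mathbb E\sqrt X\le6$.

We can also write $Z=\gamma\|\lambda^*\|/\sqrt m$, where $\gamma$ is standard normal and independent of $(A,a)$. Consequently,

$$\mathbb P(|Z|>16)\le\tfrac14,\qquad\mathbb P(|Z|\le t\mid A)\le3\sqrt{t/X},\qquad\mathbb E\big[X\mathbf 1_{|Z|\le18}\big]\le77. \tag{3.13}$$

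*A conditional estimate.* Let $\mathcal T$ consist of $a$, $b$, the random seed and all the answers. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors multiplied by $A$ and by $A^\top$, respectively, and let $\Pi$ denote orthogonal projection. Successive Gaussian conditioning shows that, given $\mathcal T$,

$$A=A_0+\Pi_{\mathcal U^\perp}G\,\Pi_{\mathcal V^\perp}$$

in distribution. Here $A_0=A-\Pi_{\mathcal U^\perp}A\Pi_{\mathcal V^\perp}$ is known, and $G$ is a fresh standard Gaussian matrix.

The known subspace $\mathcal W=(\mathcal V+A^\top\mathcal U)^\perp$ has dimension at least $k$. For a unit vector $v\in\mathcal W$, we have $Av=\Pi_{\mathcal U^\perp}Gv$, which is conditionally independent of the restriction of $A$ to $v^\perp$. Given that restriction, the inner product in (3.12) is centered normal with variance at most one. Therefore

$$\mathbb P\big(\|A^{-\top}v\|\ge t\mid\mathcal T\big)\ge\frac1{3t}\qquad(t\ge1).$$

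For orthonormal $v_1,\dots,v_k\in\mathcal W$, we have $X\ge\frac1{\sqrt2k}\sum_i\|A^{-\top}v_i\|$. Integrating the tail bound gives

$$\mathbb E\big[\min\{X,T\}\mid\mathcal T\big]\ge\tfrac15\log T\qquad(T\ge1). \tag{3.14}$$

*Conclusion.* Let $\pi=\mathbb P(|\hat Z-Z|>1)$, and suppose that $\pi\le1/4$. The event $|\hat Z|\le17$ is determined by $\mathcal T$ and has probability at least $1/2$. By (3.13) and (3.14),

$$\tfrac1{10}\log T\le\mathbb E\big[\min\{X,T\}\mathbf 1_{|\hat Z|\le17}\big]\le77+T\pi.$$

Taking $T=e^{780}$ shows that, in all cases, $\pi\ge\pi_0:=e^{-780}$.

Since $\mathbb E\|A\|\le2\sqrt m$, there is an absolute constant $C$ such that $\|A\|,\|x^*\|,\|\lambda^*\|\le C\sqrt m$ with probability at least $1-\pi_0/2$. By averaging, some fixed instance satisfies

$$\|A\|\le C\sqrt m,\qquad\|x^*\|_q\le Cm^{1/q},\qquad\|\lambda^*\|_r\le Cm^{1/r},$$

and has objective error above $\sqrt m$ with probability at least $\pi_0/2$.

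Finally, replace $(A,b,a)$ by $(c_1A,c_1c_2b,c_1c_3a)$, with deterministic factors chosen to turn these three bounds into $\beta,R_x,R_\lambda$. This multiplies $x^*$ by $c_2$, $\lambda^*$ by $c_3$, and the objective error by $c_1c_2c_3$. The error bound becomes $\beta R_xR_\lambda/(C^3m^{1/q+1/r})$. ■

Since $\|A\|_{\rm col}\le\|A\|$, Lemma 2.1 shows that Theorem 3.3 is also optimal, up to the factor $\Lambda^2$ and a constant.

## 4 Applications in signal reconstruction

Consider the model tested in [2]:

$$\min_x\ \theta(x)=\|x\|_1+\frac\mu2\|x\|^2\qquad\text{s.t. }Ax=b. \tag{4.1}$$

We allow any $\mu\ge0$, so basis pursuit is included. The multiplier of (4.1) may be dense and large. If a fixed relative tolerance on the objective is acceptable, the multiplier can be removed from the bounds altogether.

**Corollary 4.1** *Suppose that (4.1) is feasible and that a positive number $\Theta\ge\theta(x^*)$ is given. Fix $\nu\in(0,1]$, $\delta\in(0,\frac14]$ and $r\in[1,2]$. With suitable scales, Algorithm 1.1 returns $\hat x$ satisfying*

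$$\theta(\hat x)\le\theta(x^*)+\nu\Theta,\qquad\|A\hat x-b\|_{r^*}\le\frac{66\,\|A\|\,\Theta}{\nu\delta\,K^{1+1/r}}.$$

*The expected cost is $\mathcal O(K)$ products and $\mathcal O(K(m+n)+K^{3+10\delta})$ operations, with constants depending only on $\nu$ and $\delta$.*

Proof. Take $f=\theta$, $p=0$, $L=0$, $q=1$, $R_x=\Theta$ and $R_\lambda=\nu\delta K^{1+1/r}/(33\|A\|)$. Then $\varepsilon_K=\nu\delta\Theta/33$. For $\|\lambda\|_r\le R_\lambda$, Lemma 3.2 gives

$$T_k\big[\theta(x_k)-\theta(x^*)+\langle\lambda,Ax_k-b\rangle\big]+K\varepsilon_KN_k\le\nu\Theta K^2.$$

Take $\lambda=\mathbf 0$, and use $\theta\ge0$ and $T_k\le4K^2$. This yields $N_k\le165K/(\nu\delta)$. The iteration and cost estimates in Theorems 3.1 and 3.2 use $s_*$ only through such a bound on $N_k$, so the stated cost follows.

At termination $T_k\ge K^2$. Maximizing over $\lambda$ gives

$$\theta(\hat x)+R_\lambda\|A\hat x-b\|_{r^*}\le\theta(x^*)+\nu\Theta\le2\Theta,$$

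which proves both inequalities. ■

For $r=1$, every measurement is matched to within $\mathcal O(1/K^2)$, uniformly in $\mu$. The proximal steps are scaled soft thresholdings.

Theorem 3.3 also covers nonseparable prior information. Suppose that $A$ has columns of norm at most one, and that a known closed convex set $\mathcal X$ contains a solution of $Ax=b$ with $\ell_1$ norm at most $R$. Let $\phi$ equal $\langle b,\lambda\rangle$ when $x\in\mathcal X$, $\|x\|_1\le R$ and $\|\lambda\|_1\le1$, and $+\infty$ otherwise. Then $5K$ products give $\hat x\in\mathcal X$ with

$$\|\hat x\|_1\le R,\qquad\|A\hat x-b\|_\infty\le2^{17}\Lambda^2R/K^2.$$

No incoherence or spectral assumption on $A$ is needed.

## 5 Concluding remarks

The $\mathcal O(1/k^2)$ rate sought in [2] is attainable without strong convexity when the solution is measured in $\ell_1$ and feasibility in $\ell_\infty$. For separable $f$, the expected work per iteration is linear in the dimensions, apart from a term nearly quadratic in $k$. Theorem 3.4 shows that, among the norms considered here, only $q=r=1$ permits this rate.

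These are complexity results in exact arithmetic. The constants are not tuned, and no numerical experiments are reported. The gain over Euclidean bounds is largest for sparse or compressible solutions, and it can disappear for dense ones. We do not know whether the column-norm bound of Theorem 3.3 can be reached at the arithmetic cost of Theorem 3.2, or whether that cost is possible when a nonseparable $f$ is available only through its proximal map.
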